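# A LÉVY–ITÔ CHARACTERIZATION OF SQUARE-INTEGRABLE PARAMETERS WITH ADDITIVE BAYES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoeffding decomposability of an exchangeable sequence essentially requires the prediction of every function of the next observation to be additive in the data. We determine what it means for a single quantity to have this property. Consider an infinite exchangeable sequence in a standard Borel space and a square-integrable parameter whose posterior mean is additive for every sample size, with arbitrary summands. We show that these summands encode each observation as a path. Given a random element, the paths are sums of three independent terms: a series of exponential families with conjugate priors, a Gaussian signal in Gaussian noise, and a Poisson superposition of exponential families with possibly improper conjugate priors. Conversely, every square-integrable mixture of such sequences has additive predictions. Nothing is assumed about the form of the likelihood or the prior. For dominated models, and for bounded parameters, only the first term is present.

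**Key words:** Hoeffding decomposition, exchangeability, conjugate priors, Lévy–Itô decomposition, predictive distributions

**2020 Mathematics Subject Classification:** 60G09, 60G25, 60G51, 62C10

**1. Introduction and preliminaries.** The Hoeffding decomposition was carried from independent to exchangeable observations by G. PECCATI [1], who also showed that it can fail. Following work on finite state spaces [2], S. GERDJIKOV, H. SARIEV and M. SAVOV [3] announced a description of the sequences for which it holds. Under a non-triviality assumption, they are the sequences for which the prediction of $f(X_{n+1})$ has the form $\sum_{i\le n}\varphi(X_i)$ for *all* $f$ and $n$. These turn out to be certain mixtures of i.i.d. sequences and measure-valued Pólya sequences [4].

The class is small because all $f$ are involved. Usually one quantity is of interest, and many of the basic Bayesian models outside this class have an additive estimator of some quantity. Examples are exponential families with conjugate priors [5, 6], Gaussian models, and the gamma and beta processes with their relatives [7–10]. It is natural to ask whether there are others.

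The classical converse, due to P. DIACONIS and D. YLVISAKER [6], starts from a given exponential family and an estimator that is affine in the sample mean, and it identifies the prior. See [11] for a review of such characterizations. Here no model is given, the parameter need not be a mean, and the summands may change arbitrarily with $n$. We show that the examples above, suitably extended and superposed, account for all possibilities. Neither the index set nor the independent increments of the gamma and beta processes have to be assumed, since both are produced by the additivity of one estimator. We use the resolvent formula found in [3], which we rederive, but not the main theorem announced there.

Let $(X_n)_{n\ge1}$ be an exchangeable sequence in a standard Borel space $\mathbb X$, with directing random measure $\tilde P$, prior $Q$ on the space $\mathcal P(\mathbb X)$ of probability measures, and $X_1\sim\nu$. We write
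$$p(h)=\int h\,dp,\qquad \mathbb E_n=\mathbb E[\,\cdot\mid\mathbf X_{1:n}],\qquad S_nh=\sum_{i=1}^nh(X_i),$$
with $\mathbb E_0=\mathbb E$ and $S_0h=0$. Define $\Lambda$ on $L^2(\nu)$ by $\Lambda h(X_1)=\mathbb E_1[h(X_2)]$. Since $\langle\Lambda h,h'\rangle=\mathbb E[\tilde P(h)\tilde P(h')]$, this operator is self-adjoint and $0\le\Lambda\le I$.

**Definition 1.** A *parameter* is a square-integrable random variable $\psi=\psi(\tilde P)$. It is *first-order* if, for every $n\in\mathbb N$, there is $\varphi_n\in L^2(\nu)$ such that
$$\mathbb E_n[\psi]=\sum_{i=1}^n\varphi_n(X_i)\quad\text{a.s.}\tag{1}$$

In the terminology of [1, 3], the Bayes estimators of $\psi$ have no components of order two or more. The condition studied in [3] is that $\tilde P(f)$ be first-order for all $f\in L^2(\nu)$. Since $\mathbb E[(S_nh)^2]\ge n\|h\|^2$, the statistics $S_nh$ form a closed subspace of $L^2$, and hence so do the first-order parameters.

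**2. Conjugate sequences and the characterization of first-order parameters.** Let $G$ be a measure on $\mathbb R$ that is finite on bounded sets and not concentrated at one point, and put $M_G(s)=\int e^{sz}G(dz)$. We call $G$ *regular* if the interval $J_G=\{M_G<\infty\}$ is non-empty and open. Its exponential family is $G_s(dz)=e^{sz}G(dz)/M_G(s)$, $s\in J_G$.

For $\theta>0$, let $\pi_{\theta,G}$ be the image of $M_G(s)^{-\theta}ds$ under $s\mapsto G_s$. This is the unnormalized conjugate prior with prior sample size $\theta$ and prior guess $0$. It may have infinite mass. The letter $z$ also denotes the identity function on $\mathbb R$.

Let $\mathbb D$ be the space of càdlàg functions $y$ on $[0,\infty)$ with $y(0)=0$. For $a\in C^1$ we define $\int_0^ta\,dy=a(t)y(t)-\int_0^ta'(\theta)y(\theta)\,d\theta$.

**Definition 2.** A sequence $(Z_n)_{n\ge1}$ of $\mathbb D$-valued random variables is *conjugate* if it has the law of $(Z_n^a+Z_n^b+Z_n^c)_{n\ge1}$, where the three sequences are independent and have the following form.

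(a) $Z^a_n(t)=\sum_{j:\theta_j\le t}Y_{n,j}$. Here $j$ runs over a countable set, $\theta_j>0$, and $G^{(j)}$ is regular with $\pi_{\theta_j,G^{(j)}}$ finite. Independent random measures $p_j$ are drawn from the normalized $\pi_{\theta_j,G^{(j)}}$, and given these, the $Y_{n,j}\sim p_j$ are independent. We require $\sum_{\theta_j\le t}\mathbb E[Y_{1,j}^2]<\infty$ for all $t$.

(b) $Z_n^b(t)=B_0(c(t))+B_n\big(\int_0^t\theta\,dc(\theta)\big)$. Here $B_0,B_1,\dots$ are independent Brownian motions, and $c$ is continuous and non-decreasing with $c(0)=0$.

(c) $Z_n^c(t)=\int_{\{\theta\le t\}}z_n\,(\mathcal N-N)(d\theta,d\mathbf z)$. Here $\mathcal N$ is a Poisson random measure on $(0,\infty)\times\mathbb R^\infty$ with intensity
$$N=\int\delta_\theta\otimes p^{\otimes\infty}\,\Pi(d\theta,dp),\qquad \Pi=\int\delta_\theta\otimes\pi_{\theta,G}\,\Gamma(d\theta,dG),$$
where $\Gamma$ is a $\sigma$-finite measure on pairs $(\theta,G)$ with $G$ regular. We require $\int_{\{\theta\le t\}}p(z^2)\,d\Pi<\infty$ for all $t$.

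The sequence is a *mixture of conjugate sequences* if its conditional law given some random element is a.s. of this form.

The $Y_{n,j}$ are centred, as shown below, so the series in (a) converges in $L^2$. In (c), the Poisson family with mean $\lambda$ gives $\pi_{\theta,G}=\lambda^{-1}e^{-\theta\lambda}d\lambda$, the Lévy measure of the weighted gamma process [7]. The Bernoulli family with mean $w$ gives $w^{-1}(1-w)^{\theta-1}dw$, that of the beta process [8]. Related constructions for general count families appear in [9, 10].

**Proposition 3.** *If $(Z_n)_{n\ge1}$ is a mixture of conjugate sequences and $\mathbb E[Z_1(t)^2]<\infty$ for all $t$, then*
$$\mathbb E[Z_{n+1}(t)\mid\mathbf Z_{1:n}]=\sum_{i=1}^n\int_0^t\frac{dZ_i(\theta)}{\theta+n}\quad\text{a.s.}\tag{2}$$

**Proof.** The right-hand side is a fixed linear functional of the paths. It is therefore enough to treat each of (a), (b) and (c) separately. Put
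$$\ell_n(\theta,\mathbf z)=(\theta+n)z_{n+1}-z_1-\dots-z_n .$$

We use the integration by parts of [5, 6]. For regular $G$ and bounded $T$ on $\mathbb R^n$, the function $A(s)=M_G(s)^{-\theta}G_s^{\otimes n}(T)$ has derivative $-M_G(s)^{-\theta}G_s^{\otimes(n+1)}(T\ell_n)$. Suppose that $A$ and $A'$ are integrable on $J_G$. Then $A$ tends to zero at an infinite endpoint by integrability, and at a finite one because $M_G\to\infty$ there. Hence
$$\int p^{\otimes(n+1)}(T\ell_n)\,\pi_{\theta,G}(dp)=0.\tag{3}$$

In case (a), this applies to every bounded $T$. For $n=0$ it shows that $Y_{1,j}$ is centred, and for $n\ge1$ it gives (2) on summing over $j$.

In case (b), the covariance measure of $Z_i$ and $Z_j$ is $(1+\theta\mathbb 1_{\{i=j\}})\,dc(\theta)$. The difference between $Z_{n+1}(t)$ and the right-hand side of (2) is thus uncorrelated with $\mathbf Z_{1:n}$, and so independent of it.

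In case (c), (3) applies for $\Gamma$-a.e. $(\theta,G)$ whenever $T$ is bounded and vanishes near the origin. It follows that $\ell=\mathbb 1_{\{\theta\le t\}}\ell_n/(\theta+n)$ is orthogonal in $L^2(N)$ to all functions of $(\theta,\mathbf z_{1:n})$ that vanish at $\mathbf z_{1:n}=0$. Writing $\mathcal J$ for the compensated Poisson integral, we get
$$\mathbb E[\mathcal J(\ell)e^{\mathrm i\mathcal J(v)}]=\mathbb E[e^{\mathrm i\mathcal J(v)}]\int\ell\,(e^{\mathrm iv}-1)\,dN=0$$
for $v=\sum_{i\le n}a_i(\theta)z_i$, where the $a_i$ are step functions of bounded support. This proves (2). ∎

Our main result says that there are no other sources of additivity.

**Theorem 4.** *Let $(X_n)_{n\ge1}$ be an exchangeable sequence in a standard Borel space, and let $\psi$ be a square-integrable parameter. The following are equivalent:*

1) *$\psi$ is first-order.*

2) *There exist $\eta\in L^2(\nu)$ with $\eta(X_1)=\eta(X_2)$ a.s., and a measurable map $\zeta:\mathbb X\to\mathbb D$ with $\zeta_t\in L^2(\nu)$ for all $t$, such that*

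   (i) *$\psi=\eta(X_1)+\lim_{t\to\infty}\tilde P(\zeta_t)$ in $L^2$;*

   (ii) *$Z_n=\zeta(X_n)$, $n\ge1$, is a mixture of conjugate sequences;*

   (iii) *$\mathbb E_n[Z_{n+1}(t)]$ depends on $\mathbf X_{1:n}$ only through $\mathbf Z_{1:n}$, for all $n$ and $t$.*

*In that case, with the integral converging at infinity in $L^2$,*
$$\mathbb E_n[\psi]=\eta(X_1)+\sum_{i=1}^n\int_0^\infty\frac{dZ_i(\theta)}{\theta+n}\quad\text{a.s.}\tag{4}$$
*Moreover, $(\eta,\zeta)$ can be chosen to generate the same $\sigma$-algebra as $(\varphi_n)_{n\ge1}$, up to $\nu$-null sets.*

Thus (ii) describes the part of the data that the estimators use. Condition (iii) says only that the rest of the data does not improve the prediction, and it is automatic when $\zeta$ is injective.

For an exchangeable measure-valued Pólya sequence with parameters $(\theta,\nu,R)$, where $R$ is a probability kernel, and for $\psi=\tilde P(f)$, we have $\eta=\nu(f)$ and $\zeta_t(x)=(R_x(f)-\nu(f))\mathbb 1_{\{t\ge\theta\}}$. The path has a single jump, as it does for the affine estimators of [5, 6]. In general a continuum of prior sample sizes is present at once.

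The implication from 2) to 1), together with (4), follows from Proposition 3 by letting $t\to\infty$. Sections 3–6 prove the converse.

**3. The spectral process.** From now until the end of Section 6, $\psi$ is first-order. Put $u=\varphi_1$, and let $H$ be the smallest closed $\Lambda$-invariant subspace containing $u$. We parametrize the spectrum of $\Lambda$ by $\lambda=1/(1+\theta)$, $\theta\in[0,\infty]$. For a Borel set $B$ of values of $\theta$, let $E_B$ be the spectral projection and $H_B=E_BH$. Define
$$\eta=E_{\{0\}}u,\qquad \zeta_t=\Lambda^{-1}E_{(0,t]}u\quad(0\le t<\infty).$$

We call $(g,k)\in L^2(\nu)^2$ a *conjugate pair* if
$$\mathbb E_n[\tilde P(k+ng)]=S_ng\quad\text{for all }n\ge0.\tag{5}$$

**Lemma 5.** *The space $H$ is the closed span of the $\varphi_n$. For every $h\in H$, the pair $(\Lambda h,(I-\Lambda)h)$ is conjugate. Furthermore, $\eta(X_1)=\eta(X_2)$ a.s., and* (i) *holds.*

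**Proof.** Let $r_n(\lambda)=(1+(n-1)\lambda)^{-1}$. Conditioning (1) on $X_1$ gives $\varphi_n=r_n(\Lambda)u$, which is the resolvent formula of [3]. For $m>n$, the tower property gives
$$(m-n)\,\mathbb E_n[\tilde P(\varphi_m)]=S_n(\varphi_n-\varphi_m).$$
Since $r_n-r_m=(m-n)\lambda r_nr_m$, the identity
$$\mathbb E_n[\tilde P(h)]=S_n\big(\Lambda r_n(\Lambda)h\big)\tag{6}$$
holds for $h=\varphi_m$, $m>n$.

The functions $r_m$, $m>n$, span a dense subspace of $C[0,1]$. Indeed, suppose that a signed measure $\gamma$ annihilates them. The function $w\mapsto\int(1+w\lambda)^{-1}\gamma(d\lambda)$ is analytic off $(-\infty,-1]$, bounded for $\operatorname{Re}w>0$, and zero at all large integers. These zeros violate the Blaschke condition, so the function vanishes identically. Expanding at $w=0$ shows that all moments of $\gamma$ vanish.

Thus the $\varphi_m$, $m>n$, span a dense subspace of $H$, and (6) holds on $H$. Applying it to $(I+(n-1)\Lambda)h$ gives (5) for $n\ge1$. The case $n=0$ follows from $\Lambda1=1$.

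Next, $\mathbb E[(\eta(X_1)-\eta(X_2))^2]=2\langle(I-\Lambda)\eta,\eta\rangle=0$, so that $\tilde P(\eta)=\eta(X_1)$ a.s.

By martingale convergence, $S_n\varphi_n\to\psi$ in $L^2$. Conditioning on $\tilde P$ gives $\tilde P(n\varphi_n)\to\psi$. Since $\mathbb E[\tilde P(E_{(t,\infty]}h)^2]\le\|h\|^2/(1+t)$, the parameter $\psi$ lies in the closed union of the increasing spaces $\mathcal L_t=\{\tilde P(h):h\in H_{[0,t]}\}$. For $h\in H_{[0,t]}$,
$$\mathbb E\big[(\psi-\tilde P(\eta+\zeta_t))\tilde P(h)\big]=\langle u-\Lambda(\eta+\zeta_t),h\rangle=0 .$$
So $\tilde P(\eta+\zeta_t)$ is the projection of $\psi$ on $\mathcal L_t$, and (i) follows. ∎

In particular, $(g,\Theta g)$ is a conjugate pair for every $g\in H_{(0,t]}$, where $\Theta=\Lambda^{-1}-I$.

**4. Conjugate pairs and exponential tilting.** Let $\mathbb Y$ be a standard Borel space and $g:\mathbb Y\to\mathbb R$ a Borel function. A *cylinder function* on $\mathcal P(\mathbb Y)$ has the form $F(p)=\Phi(p(h_1),\dots,p(h_r))$, with $h_i$ bounded and $\Phi$ smooth. It is a *polynomial* if $\Phi$ is one. When $p(|g|)<\infty$, set
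$$D_gF(p)=\sum_i\partial_i\Phi\cdot\operatorname{Cov}_p(h_i,g).$$
Testing (5) against $\prod_{i\le n}h_i(X_i)$ shows that it is equivalent to
$$\int\big(D_gF(p)-F(p)\,p(k)\big)\,Q(dp)=0\quad\text{for all polynomials }F.\tag{7}$$

Formally, $D_g$ generates the tilting $p\mapsto e^{sg}p/p(e^{sg})$. No exponential moments are known yet, so we work in a larger space. Let $A_j=\{|g|\le j\}$, and let $\mathcal M$ consist of the non-zero measures that are finite on every $A_j$. Finite measures are normalized to total mass one. The others are normalized to give mass one to the first $A_j$ that they charge.

For $\mu\in\mathcal M$, let $\mu_s$ be the normalization of $e^{sg}\mu$. This defines a Borel flow on the standard Borel space $\mathcal M\supseteq\mathcal P(\mathbb Y)$. It fixes each point of the set $\Delta$ of measures under which $g$ is a.e. constant.

Off $\Delta$, the flow is a translation in suitable coordinates. Enumerate the pairs $(C,C')$ of bounded rational intervals with $\sup C<\inf C'$. For $\mu\notin\Delta$, take the first pair such that $\mu\circ g^{-1}$ charges both intervals. This pair is constant along the orbit. The function
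$$s\mapsto\log\frac{\mu_s(g\in C')}{\mu_s(g\in C)}$$
has derivative at least $\inf C'-\sup C$, so it has a unique zero $-\tau(\mu)$. Put $G(\mu)=\mu_{-\tau(\mu)}$. Then $G$ and $\tau$ are Borel, and
$$\mu=G(\mu)_{\tau(\mu)},\qquad G(\mu_s)=G(\mu),\qquad\tau(\mu_s)=\tau(\mu)+s .$$
On $\Delta$ we put $G(\mu)=\mu$.

The next lemma adapts to this flow a standard principle from the theory of differentiable measures [12]: an integration by parts formula determines the conditional densities along orbits.

**Lemma 6.** *Let $Q'$ be a finite measure on $\mathcal P(\mathbb Y)$ with $\int p(|g|)\,dQ'<\infty$, and let $\beta\in L^1(Q')$. Suppose that $\int D_gF\,dQ'=\int\beta F\,dQ'$ for all polynomials $F$. Then $\beta=0$ a.e. on $\Delta$. Off $\Delta$, for a.e. value of $G$, the conditional law of $\tau$ has a density $\rho$ that is absolutely continuous on $\mathbb R$, tends to zero at $\pm\infty$, and satisfies*
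$$\rho'(s)=-\beta(G_s)\rho(s)\quad\text{a.e.},\tag{8}$$
*where $\beta=0$ outside $\mathcal P(\mathbb Y)$.*

**Proof.** By $C^1$ approximation on a cube, the hypothesis extends to cylinder functions. Fix $A=A_j$ and consider
$$F(\mu)=\mathbb 1_{\{\mu(A)>0\}}F_0(\mu(\cdot\mid A)),\tag{9}$$
where $F_0$ is a cylinder function. Since $g$ is bounded on $A$, the derivative $D_gF(\mu)=\frac{d}{ds}F(\mu_s)|_{s=0}$ exists and is bounded.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $\chi(p(A)/\varepsilon)F(p)$ is a cylinder function. Because $|\operatorname{Cov}_p(\mathbb 1_A,g)|\le p(A)(j+p(|g|))$,
$$\big|D_g\chi(p(A)/\varepsilon)\big|\le2\|\chi'\|_\infty\,(j+p(|g|))\,\mathbb 1_{\{0<p(A)\le2\varepsilon\}} .$$
Letting $\varepsilon\to0$, dominated convergence extends the hypothesis to the functions (9).

This class of functions is stable under the flow. Differentiating in $s$ and integrating back, we obtain
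$$\int\big(F(p_s)-F(p)\big)\,Q'(dp)=\int_0^s\!\!\int F(p_r)\beta(p)\,Q'(dp)\,dr.\tag{10}$$
Both sides are integrals of $F$ against finite signed measures on $\mathcal M$. By the monotone class theorem, (10) holds for (9) with any bounded Borel $F_0$. These classes increase with $j$, approximate the constant $1$, and generate the Borel $\sigma$-algebra of $\mathcal M$. Hence (10) holds for every bounded Borel $F$.

Taking $F$ supported on $\Delta$ gives $\beta=0$ a.e. there. Off $\Delta$, take $F=a(G)b(\tau)$, with $a$ bounded and $b\in C_c^1(\mathbb R)$, and differentiate at $s=0$:
$$\int a(G)b'(\tau)\,dQ'=\int a(G)b(\tau)\beta\,dQ' .$$
For a.e. $G$, the conditional law $\kappa$ of $\tau$ therefore satisfies $\kappa'=-\beta(G_s)\kappa$ in the sense of distributions. The right-hand side is a finite measure, so $\kappa$ has a density $\rho$. It follows that $\rho'\in L^1(\mathbb R)$, which gives the remaining assertions. ∎

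Now fix Borel versions of a conjugate pair $(g,k)$. Let $U(\mu)$ be the interior of the interval $\{s:\mu(e^{sg}(1+|k|))<\infty\}$. Let $K(p,\cdot)$ be the law of $p_\sigma$, where $\sigma$ has density proportional to
$$\exp\Big(-\int_0^sp_r(k)\,dr\Big),\qquad s\in U(p).\tag{11}$$
Put $K(p,\cdot)=\delta_p$ if $p\in\Delta$, if $0\notin U(p)$, or if (11) is not integrable. The definition of $K$ does not involve $Q$, and the law of $\sigma$ depends only on the joint law of $(g,k)$ under $p$.

**Lemma 7.** *For a conjugate pair $(g,k)$, the following hold.*

(a) *For $Q$-a.e. $p$ we have $0\in U(p)$, and $K$ is the conditional expectation under $Q$ given $G$.*

(b) *If $Q(A)=0$, then for $Q$-a.e. $p$ we have $p_s\notin A$ for a.e. $s\in U(p)$.*

(c) *$K\mathbb 1_A=\mathbb 1_A$ a.e. if and only if (7) holds with $\mathbb 1_AQ$ in place of $Q$.*

(d) *Suppose that $k=\theta g$ with $\theta>0$. Then $p(g=0)=1$ for a.e. $p\in\Delta$. For a.e. $G\notin\Delta$, the interval $J=\{s:G(e^{sg})<\infty\}$ is open, and $\tau$ has conditional density proportional to $G(e^{sg})^{-\theta}$ on $J$.*

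**Proof.** Apply Lemma 6 with $\beta(p)=p(k)$. Since $Q$-a.e. $p$ integrates $1+|k|$, the density $\rho$ vanishes a.e. outside $U(G)$. By continuity it vanishes everywhere outside $U(G)$. On $U(G)$ the function $G_s(k)$ is continuous, so (8) shows that $\rho$ is a positive multiple of $\exp(-\int^sG_r(k)\,dr)$. Since $U(p)=U(G)-\tau$, this proves (a) and (b).

For a polynomial $F$, the function $(D_gF-\beta F)(G_s)\rho(s)$ is the derivative of $F(G_s)\rho(s)$, which vanishes at both ends of $U(G)$. On $\Delta$, both $D_gF$ and $\beta$ vanish a.e. Hence $K(D_gF-\beta F)=0$ a.e., which gives the "only if" part of (c).

Conversely, if $\mathbb 1_AQ$ satisfies (7), the proof of (a) applies to this measure with the same kernel $K$. Then $\int_AK\mathbb 1_A\,dQ=Q(A)$. Since $K$ is an orthogonal projection in $L^2(Q)$, we get $K\mathbb 1_A=\mathbb 1_A$.

In (d), the assertion on $\Delta$ follows from $\beta=0$. Off $\Delta$, the set $U(G)$ is the interior of $J$, and $\rho$ is a positive multiple of $G(e^{sg})^{-\theta}$ there. If an endpoint belonged to $J$, then $\rho$ would be discontinuous at that point. ∎

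**5. Independence of increments.** Fix Borel versions of $\zeta_t$ for rational $t\ge0$, with $\zeta_0=0$. For rational $a<b$, and also for $b=\infty$, let $\mathcal G_{ab}$ be the $\sigma$-algebra on $\mathbb X$ generated by the increments of $\zeta$ between rational times in $[a,b]$. By construction, increments over disjoint intervals are orthogonal in $L^2(\nu)$. We first show that they are independent under the model.

**Proposition 8.** *For $Q$-a.e. $p$ and every rational $r>0$, the $\sigma$-algebras $\mathcal G_{0r}$ and $\mathcal G_{r\infty}$ are independent under $p$.*

**Proof.** Let $(g,k)$ and $(g',k')$ be conjugate pairs. Using (5) at levels $n+1$ and $n$,
$$\begin{aligned}\mathbb E_n\big[\tilde P(k+(n+1)g)\,\tilde P(k'+ng')\big]&=\mathbb E_n\big[\tilde P(k+(n+1)g)\,(k'+ng')(X_{n+1})\big]\\&=\mathbb E_n\big[(S_ng+g(X_{n+1}))\,(k'+ng')(X_{n+1})\big]\\&=S_ng\,S_ng'+\mathbb E_n\big[\tilde P(g\,(k'+ng'))\big].\end{aligned}$$
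Rearranging,
$$\mathbb E_n[\operatorname{Cov}_{\tilde P}(g,k')]=\mathbb E_n\big[\tilde P(k+ng)\tilde P(k'+ng')-n\operatorname{Cov}_{\tilde P}(g,g')\big]-S_ng\,S_ng' .$$
The right-hand side is symmetric in the two pairs. Letting $n\to\infty$, we conclude that $\operatorname{Cov}_{\tilde P}(g,k')=\operatorname{Cov}_{\tilde P}(g',k)$ a.s. For the pairs of Lemma 5, this reads
$$\operatorname{Cov}_{\tilde P}(\Lambda h,h')=\operatorname{Cov}_{\tilde P}(h,\Lambda h')\quad\text{a.s., for }h,h'\in H .$$

For bounded $F$, the form $\mathbb E[F(\tilde P)\operatorname{Cov}_{\tilde P}(h,h')]$ therefore defines a bounded operator on $H$ that commutes with $\Lambda$, and hence with every $E_B$. Consequently,
$$\operatorname{Cov}_{\tilde P}(g,g')=0\quad\text{a.s., for }g\in H_{(0,r]},\ g'\in H_{(r,b]} .\tag{12}$$

Fix such $g$ and $g'$, with $b<\infty$, and put $k=\Theta g$, $k'=\Theta g'$. By Lemma 7(a), for a.e. $p$ both $g$ and $g'$ have exponential moments near zero. Since $k,k'\in L^2(p)$, Hölder's inequality gives
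$$p\big(e^{sg+s'g'}(1+|k|+|k'|)\big)<\infty$$
for $(s,s')$ in a square around the origin.

Let $A$ be the null set where (12) fails. Apply Lemma 7(b) for $g'$ to $A$, and then for $g$ to the resulting exceptional set. For a.e. $p$, we find that the tilt of $p$ by $sg+s'g'$ lies outside $A$ for a.e. $(s,s')$ in the square. This means that
$$\partial_s\partial_{s'}\log p(e^{sg+s'g'})=0$$
a.e. in the square, and hence throughout it. The moment generating function factorizes, so $g$ and $g'$ are independent under $p$.

Finally, let $g$ and $g'$ run over the countably many rational linear combinations of increments before and after $r$, respectively. The joint characteristic functions of these increments then factorize. ∎

We next obtain independence after integrating over the prior. The conditioning is modelled on the extremal decomposition of Gibbs measures [13], with the kernels $K$ playing the role of the specification.

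For rational $0\le a<b$, let $g_{ab}=\zeta_b-\zeta_a$ and $k_{ab}=\Theta g_{ab}$. The function $k_{ab}$ is an $L^2$ limit of linear combinations of increments within $[a,b]$, so we may take it to be $\mathcal G_{ab}$-measurable.

**Proposition 9.** *There is a random variable $\xi=\xi(\tilde P)$ such that, given $\xi$, the $\mathbb R^\infty$-valued process $(\zeta_t(X_n))_{n\ge1}$, $t\in\mathbb Q_+$, has independent centred increments, and*
$$\mathbb E[(k_{ab}+ng_{ab})(X_{n+1})\mid\mathbf X_{1:n},\xi]=S_ng_{ab}\quad\text{for all }n\ge0.\tag{13}$$

**Proof.** Let $K_{ab}$ be the kernel of $(g_{ab},k_{ab})$. It is the conditional expectation given $\mathcal I_{ab}=\{A:K_{ab}\mathbb 1_A=\mathbb 1_A\text{ a.e.}\}$. Since $L^2(Q)$ is separable, $\mathcal I=\bigcap_{a<b}\mathcal I_{ab}$ is generated by one random variable $\xi$, up to null sets.

Lemma 7(c) gives (13). In particular, $\mathbb E[k_{ab}(X_1)\mid\xi]=0$. The sums $\sum_ik_{t_{i-1}t_i}/t_i$ over fine partitions of $[0,t]$ converge to $\zeta_t$ in $L^2(\nu)$. Hence $\mathbb E[\zeta_t(X_1)\mid\xi]=0$.

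Fix a rational $r>0$, and put $\mathcal I^-=\bigcap_{b\le r}\mathcal I_{ab}$ and $\mathcal I^+=\bigcap_{a\ge r}\mathcal I_{ab}$. The criterion in Lemma 7(c) is linear in $(g,k)$. Thus $\mathcal I_{ar}\cap\mathcal I_{rb}\subseteq\mathcal I_{ab}$ for $a<r<b$, and so $\mathcal I=\mathcal I^-\cap\mathcal I^+$.

Let $\mathcal F^-$ and $\mathcal F^+$ be the $\sigma$-algebras on $\mathcal P(\mathbb X)$ generated by the restrictions of $p$ to $\mathcal G_{0r}$ and $\mathcal G_{r\infty}$. Let $F^\pm$ be bounded and $\mathcal F^\pm$-measurable. For $b\le r$, Proposition 8 shows that tilting by $g_{ab}$ leaves the restriction to $\mathcal G_{r\infty}$ unchanged. Therefore
$$K_{ab}(F^-F^+)=F^+K_{ab}F^-\quad\text{a.e.},$$
and $K_{ab}F^-$ is $\mathcal F^-$-measurable by (11). In the same way, $K_{ab}F^-=F^-$ a.e. for $a\ge r$, so $\mathcal F^-\subseteq\mathcal I^+$.

Form a convex combination, with positive weights, of all the projections $K_{ab}$ with $b\le r$. This is a positive self-adjoint contraction, and its fixed space is the intersection of their ranges. Its powers thus converge strongly to $\mathbb E[\,\cdot\mid\mathcal I^-]$. It follows that
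$$\mathbb E[F^-F^+\mid\mathcal I^-]=F^+\,\mathbb E[F^-\mid\mathcal I^-],$$
and that $\mathbb E[F^-\mid\mathcal I^-]$ has an $\mathcal F^-$-measurable version. It is then also $\mathcal I^+$-measurable, so it equals $\mathbb E[F^-\mid\mathcal I]$. Conditioning the last display on $\mathcal I$ shows that $\mathcal F^-$ and $\mathcal F^+$ are independent given $\xi$.

Now let $V^-$ and $V^+$ be bounded functions of the increments of $\zeta(X_1),\dots,\zeta(X_n)$ before and after $r$. By Proposition 8,
$$\mathbb E[V^-V^+\mid\tilde P]=\mathbb E[V^-\mid\tilde P]\,\mathbb E[V^+\mid\tilde P].$$
The two factors are $\mathcal F^-$- and $\mathcal F^+$-measurable, respectively. Hence $V^-$ and $V^+$ are independent given $\xi$. ∎

**6. Proof of Theorem 4.** By Proposition 9, $(\zeta_t(X_1))_{t\in\mathbb Q_+}$ is a square-integrable martingale. Its right limits define a measurable map $\zeta:\mathbb X\to\mathbb D$, which we set to zero on the exceptional null set. The map $t\mapsto\zeta_t\in L^2(\nu)$ is right-continuous, so this is a version of the family in Section 3.

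Since $\lambda r_n(\lambda)=1/(\theta+n)$, the spectral theorem gives, $\nu$-a.e.,
$$k_{0t}=\int_0^t\theta\,d\zeta_\theta,\qquad\Lambda r_n(\Lambda)\zeta_t=\int_0^t\frac{d\zeta_\theta}{\theta+n}.$$
Together with (6), this proves (iii). With (i), it gives $\varphi_n=\eta/n+\int_0^\infty(\theta+n)^{-1}d\zeta_\theta$. Since $\eta$ and $\zeta_t$ lie in the closed span of the $\varphi_n$, the assertion on $\sigma$-algebras follows.

It remains to prove (ii). We work under the conditional law given a typical value of $\xi$. The sequence $(Z_n)$ is then exchangeable, and each $\mathbf Z_{1:n}$ is a centred, square-integrable càdlàg process with independent increments. By (13) and right-continuity,
$$W_n(t)=\int_0^t(\theta+n)\,dZ_{n+1}(\theta)-\sum_{i=1}^nZ_i(t)\quad\text{satisfies}\quad\mathbb E[W_n(t)\mid\mathbf Z_{1:n}]=0\tag{14}$$
for all $n$ and $t$.

We use the Lévy–Itô decomposition [14, Chapter II], [15, Chapter 15]. It states that such a process is the sum of three independent parts, each a measurable function of its path:

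- the $L^2$-convergent sum of its independent jumps at countably many fixed times $\theta_j$;
- a continuous centred Gaussian process with independent increments;
- the compensated sum of its other jumps, which form a Poisson random measure.

The decomposition is consistent in $n$, and each part is exchangeable. We identify the parts in turn.

*Step 1: fixed jumps.* Let $Y_{n,j}$ be the jump of $Z_n$ at $\theta_j$. Taking left limits in (14) gives
$$(\theta_j+n)\,\mathbb E[Y_{n+1,j}\mid Y_{1,j},\dots,Y_{n,j}]=\sum_{i\le n}Y_{i,j}.$$
Thus $(z,\theta_jz)$ is a conjugate pair for the exchangeable sequence $(Y_{n,j})_{n\ge1}$. Let $p_j$ be its directing measure and $G^{(j)}=G(p_j)$. By Lemma 7(d), given $G^{(j)}$, either the sequence is identically zero, or $G^{(j)}$ is regular and $p_j$ has the normalized law $\pi_{\theta_j,G^{(j)}}$.

*Step 2: the Gaussian part.* Let $v(t)=\mathbb E[Z_1^b(t)^2]$ and $c(t)=\mathbb E[Z_1^b(t)Z_2^b(t)]$. The function $c$ is continuous. It is non-decreasing because the terms of an infinite exchangeable sequence are non-negatively correlated. By (14),
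$$0=\mathbb E[W_1(t)Z_1^b(t)]=\int_0^t(\theta+1)\,dc(\theta)-v(t).$$
This is the covariance structure of Definition 2(b).

*Step 3: the Lévy measure.* Let $N$ be the intensity of the non-fixed jumps of $(Z_n)_{n\ge1}$. It is a permutation-invariant measure on $(0,\infty)\times(\mathbb R^\infty\setminus\{0\})$, with $\int_{\{\theta\le t\}}z_1^2\,dN<\infty$.

Call a bounded function $T(\theta,\mathbf z_{1:n})$ a *test function* if $|T|\le C|\mathbf z_{1:n}|\mathbb 1_{\{\theta\le t\}}$ for some $C$ and $t$. Its compensated integral is a square-integrable function of $\mathbf Z_{1:n}$, and so is orthogonal to $W_n(t)$. Therefore
$$\int T\ell_n\,dN=0\quad\text{for all test functions }T.\tag{15}$$

We split $N$ in a way that is familiar from exchangeable fragmentations [16]. On $\{\theta\le t\}$, the finite measure $z_i^2N$ is exchangeable in the coordinates other than $i$. Hence the empirical measures of $\mathbf z$ converge $N$-a.e. to some $p\in\mathcal P(\mathbb R)$. Let $\Pi$ be the image under $(\theta,p)$ of $N$ restricted to $\{p\ne\delta_0\}$.

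Fatou's lemma gives $\int_{\{\theta\le t\}}p(z^2)\,d\Pi<\infty$. So $N$ is finite on each invariant set $\{\theta\le t,\ p(z^2)>\varepsilon\}$, and de Finetti's theorem applies there. On $\{p=\delta_0\}$, de Finetti's theorem for $z_i^2N$ shows that $z_i\neq0$ forces all other coordinates to vanish. Thus, for some measure $N_0$ on $(0,\infty)\times(\mathbb R\setminus\{0\})$,
$$N=\int\delta_\theta\otimes p^{\otimes\infty}\,d\Pi+\sum_{i\ge1}\int\delta_{(\theta,z\mathbf e_i)}\,N_0(d\theta,dz),$$
where $\mathbf e_i$ is the $i$th unit vector.

We claim that $N_0=0$. For $T=\prod_{i\le n}h_i(\theta,z_i)$ and $F=p^{\otimes n}(T)$, we have
$$p^{\otimes(n+1)}(T\ell_n)=\theta\,p(z)F-D_zF.\tag{16}$$
Take $T=\mathbb 1_{\{\theta\le t\}}\prod_{i\le n}h(z_i)$, where $h=z^+\wedge1$ or $h=z^-\wedge1$. The measure $N_0$ contributes to (15) only when $n=1$. For every polynomial $q$ with $q(0)=0$, we therefore get
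$$\int_{\{\theta\le t\}}\Big(\theta\,p(z)\,q(p(h))-q'(p(h))\operatorname{Cov}_p(h,z)\Big)d\Pi=q'(0)\int_{\{\theta\le t\}}z\,h(z)\,dN_0 .$$

The integrand on the left is bounded by $(t+2)\|q'\|_\infty\,p(z^2)$. Hence the identity extends to all $q\in C^1[0,1]$ with $q(0)=0$. Choose $q(x)=\varepsilon(1-e^{-x/\varepsilon})$ and let $\varepsilon\to0$. The integrand tends to zero pointwise, since $\operatorname{Cov}_p(h,z)=0$ when $p(h)=0$. As $q'(0)=1$, we obtain $\int_{\{\theta\le t\}}zh\,dN_0=0$ for both choices of $h$. So $N_0=0$.

*Step 4: the form of $\Pi$.* Let $h=z^2\wedge1$ and $w(p)=p(h)$, so that $w>0$ $\Pi$-a.e. Fix $m\in\mathbb N$ and consider the finite measure $Q'=\mathbb 1_{\{m-1<\theta\le m\}}\,w\Pi$. We regard it as a measure on $\mathcal P((0,\infty)\times\mathbb R)$ through $(\theta,p)\mapsto\delta_\theta\otimes p$.

Use (15) and (16) with $h_1=\mathbb 1_{\{m-1<\theta\le m\}}h$ and arbitrary bounded $h_2,\dots,h_n$. This shows that $Q'$ satisfies the identity of Lemma 6 with
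$$g=z,\qquad\beta=\theta\,p(z)-\operatorname{Cov}_p(h,z)/w(p).$$
The integrability conditions hold because $w(p)p(|z|)\le p(z^2)$ and $|\operatorname{Cov}_p(h,z)|\le2p(z^2)$.

At $p=\delta_x$ with $x\ne0$, we have $\beta=\theta x\neq0$. Hence $Q'(\Delta)=0$. On the interior of $J_G$,
$$\beta(G_s)=-\frac{d}{ds}\log\big(w(G_s)M_G(s)^{-\theta}\big).$$
By (8), the conditional density of $\tau$ given $(\theta,G)$ is a positive multiple of $w(G_s)M_G(s)^{-\theta}$ on this interior, and it vanishes elsewhere. Its continuity forces $J_G$ to be open, so $G$ is regular. Dividing by $w$ and summing over $m$ gives $\Pi=\int\delta_\theta\otimes\pi_{\theta,G}\,d\Gamma$ with $\Gamma$ $\sigma$-finite. This is Definition 2(c).

*Step 5: the mixture.* The times $\theta_j$ are the jump times of $t\mapsto\mathbb E[Z_1(t)^2\mid\xi]$, so they can be enumerated measurably in $\xi$. Adjoin the measures $G^{(j)}$ to $\xi$. Each $G^{(j)}$ is a function of the $j$th jump sequence alone. The additional conditioning therefore preserves the independence of all the parts, as well as the laws found in Steps 2–4.

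After the zero sequences are discarded, Step 1 gives Definition 2(a). Its summability condition holds a.s., because the sum has finite expectation. This proves (ii). ∎

**7. Dominated models and bounded parameters.** By Proposition 3, each of the three terms in Definition 2 can occur. In two common situations, only the first does. For dominated models, the characterization can also be stated directly in terms of the prior, without condition (iii).

We say that $Q$ is *$\theta$-conjugate in $f$* if it is a mixture of laws of the following two kinds:

- point masses at measures $p$ with $p(f=0)=1$;
- laws of $e^{sf}G/G(e^{sf})$, where $G$ is a measure on $\mathbb X$, the interval $\{s:G(e^{sf})<\infty\}$ is open, and $s$ has a probability density proportional to $G(e^{sf})^{-\theta}$ on it.

**Corollary 10.** *Suppose that $\tilde P\ll\mu$ a.s. for some $\sigma$-finite measure $\mu$. A parameter $\psi$ is first-order if and only if*
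$$\psi=\eta(X_1)+\sum_j\tilde P(f_j)\quad\text{in }L^2,$$
*where $\eta,f_j\in L^2(\nu)$, $\eta(X_1)=\eta(X_2)$ a.s., and $Q$ is $\theta_j$-conjugate in $f_j$ for countably many distinct $\theta_j>0$. In that case the $f_j$ are a.s. independent under $\tilde P$, and*
$$\mathbb E_n[\psi]=\eta(X_1)+\sum_j\frac{S_nf_j}{\theta_j+n}.$$

**Proof.** If $Q$ is $\theta_j$-conjugate in $f_j$, the computation leading to (3), with $T$ defined on $\mathbb X^n$, shows that $(f_j,\theta_jf_j)$ is a conjugate pair. This gives sufficiency and the formula for $\mathbb E_n[\psi]$. It also gives $\Lambda f_j=f_j/(1+\theta_j)$. The $f_j$ are therefore the jumps of $\zeta$ at the $\theta_j$, and they are independent by Proposition 8.

For necessity, by Lemmas 5 and 7(d) it suffices to show that each $\zeta_t$ is a sum of eigenfunctions of $\Lambda$. Let $g$ be its component in the continuous spectral subspace. For a partition of $(0,t]$ into intervals $B_i$, put $g_i=E_{B_i}g$ and
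$$V=\sum_ig_i(X_1)g_i(X_2),\qquad\text{so that}\qquad\mathbb E[V]=\langle\Lambda g,g\rangle\ge\frac{\|g\|^2}{1+t}.$$

Under $\nu\otimes\nu$, the second moment of $V$ is $\sum_i\|g_i\|^4$, which tends to zero with the mesh. The set $\{d\nu/d\mu=0\}$ is a.s. $\tilde P$-null, so $\tilde P\ll\nu$ a.s. The law of $(X_1,X_2)$ is thus absolutely continuous with respect to $\nu\otimes\nu$, and $V\to0$ in probability.

By (6), the parameter $\tilde P(g)$ is first-order, and its spectral process is $r\mapsto E_{(0,r]}g$. By Proposition 9, this process evaluated at $X_1$ is a square-integrable martingale. The sums $\sum_ig_i(X_1)^2$ converge in probability to its quadratic variation and have the same mean, so they converge in $L^1$. Since $2|V|\le\sum_i(g_i(X_1)^2+g_i(X_2)^2)$, the variables $V$ are uniformly integrable along any sequence of partitions with vanishing mesh. Hence $\mathbb E[V]\to0$, and $g=0$. ∎

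The last result applies, in particular, when the predictive probability of one event $A$ is additive for every $n$, that is, to $\psi=\tilde P(A)$.

**Corollary 11.** *If $\psi$ is bounded and first-order, then the Gaussian and Poisson terms constructed in the proof of Theorem 4 vanish.*

**Proof.** The function $u$ is bounded, and so is $\eta=\lim_m\Lambda^mu$. Given the mixing element, $\tilde P(\zeta_t)=\lim_nn^{-1}\sum_{i\le n}Z_i(t)$ has independent centred increments. Along a subsequence it converges in conditional $L^2$ to $\psi-\eta(X_1)$. It is therefore a martingale with bounded terminal value, and so is itself bounded.

The Gaussian and Poisson terms contribute to $\tilde P(\zeta_t)$ an independent, infinitely divisible summand with variance
$$c(t)+\int_{\{\theta\le t\}}p(z)^2\,d\Pi .$$
An independent summand of a bounded variable is bounded, and a bounded infinitely divisible variable is constant. Thus $c=0$, and $p(z)=0$ $\Pi$-a.e. The mean vanishes for at most one member of each family $(G_s)$, so $\Pi=0$. ∎
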